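# Polytopal digraphs that become LP digraphs after truncation

Claude

*Autonomous unpublished manuscript*

**Abstract:** An orientation of the skeleton of a convex $d$-polytope is an LP digraph if a linear function induces it on some realization of the polytope. No combinatorial characterization of LP digraphs is known for $d\ge4$. We give one up to truncation of faces: for every $d\ge 3$, a local condition determines which acyclic orientations are contractions of LP digraphs on iterated truncations of the polytope. Every orientation with the shelling property of Avis and Moriyama satisfies the condition. In particular, every acyclic unique sink orientation of a simple polytope is a contraction of an LP digraph of the same dimension. For $d\le4$, and for simple polytopes, the condition is exactly the shelling property. For simplicial polytopes with $d\ne6$ it reduces to the contractibility of lower and upper links, and this reduction fails for $d=6$. Finally, for each fixed $d\ge4$ we construct acyclic unique sink orientations with the Holt-Klee and shelling properties that need exponentially many truncations.

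**Keywords: polytopal digraphs, LP digraphs, shellability, truncation, unique sink orientations**

## 1 Introduction

Throughout, $P$ is a convex $d$-polytope in $\mathbb R^d$ with $d\ge3$, and $P^*$ is its polar with respect to an interior point. Our terminology follows Ziegler [19]. A *polytopal digraph* $G(P)$ consists of $P$ and a direction for each of its edges. We are concerned with the following properties.

- *Acyclicity*: there is no directed cycle.
- *Unique sink orientation (USO)*: every non-empty face has exactly one source and one sink.
- *Holt-Klee property* (Holt and Klee [11]): $G(P)$ is a USO, and in every $k$-face the source is joined to the sink by $k$ internally disjoint directed paths.
- *Shelling property* (Avis and Moriyama [3]): some topological sort of $G(P)$, read as an ordering of the facets of $P^*$, is a shelling.
- *LP digraph*: on some polytope combinatorially equivalent to $P$, some linear function increases along every directed edge.

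LP digraphs record the pivots available to the simplex method, and one would like to know which polytopal digraphs they are. The first four properties are necessary. Mihalisin and Klee [14] proved that the first three are sufficient when $d=3$. Develin [7] showed that on high-dimensional cubes almost no acyclic Holt-Klee orientation is an LP digraph. His results also show that the shelling property is sufficient on crosspolytopes. Avis, Miyata and Moriyama [2] proved that the shelling property does not depend on the topological sort. By cutting off vertices and taking pyramids, they built infinite families of *$X$-type graphs*, which have the first three properties and lack the fourth. They also began to measure how strong the shelling property is.

In this paper we show that, once faces may be cut off, the shelling property alone is sufficient.

**Definition 1.** A $d$-polytope $Q$ *refines* $P$ if its normal fan subdivides that of $P$. For a vertex $x$ of $Q$, let $\pi(x)$ be the vertex of $P$ whose normal cone contains that of $x$. Contracting the fibres of $\pi$ turns the skeleton of $Q$ into that of $P$.

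A polytopal digraph $G(Q)$ is a *refinement* of $G(P)$ if every uncontracted edge has the same direction as its image. It is a *truncation* of $G(P)$ if, in addition, $Q$ arises from $P$ by successively cutting off faces, each by a hyperplane parallel and close to one supporting that face. An *LP refinement* or *LP truncation* is one that is an LP digraph.

**Theorem 2.** If $G(P)$ has the shelling property, then it has an LP truncation $G(Q)$ with $Q$ simple. The following can be required in addition.

(a) Given a topological sort $v_1,\dots,v_n$, reals $z_1<\dots<z_n$ and $\varepsilon>0$, the linear function realizing $G(Q)$ is within $\varepsilon$ of $z_k$ at all vertices of $\pi^{-1}(v_k)$, for every $k$.

(b) If $d\ge4$, every directed path of $G(P)$ is the image of a directed path of $G(Q)$.

Bruggesser and Mani [6] showed that lines generate shellings. The polar form of Theorem 2 is a converse: every shelling of a polytope is induced by a line shelling of some realization of an iterated stellar subdivision.

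On a simple polytope every acyclic USO has the shelling property [3, 18], so the theorem applies to all of them, including those that violate the Holt-Klee property. It also limits the search for further conditions. Any necessary condition for LP digraphs that passes from truncations back to the original digraph already follows from the shelling property.

Next we give the exact criterion. Let $F(v)$ be the facet of $P^*$ corresponding to $v$. Its boundary splits into a part belonging to the edges entering $v$ and a part belonging to the edges leaving $v$. Roughly, $v$ is a *product vertex* if $F(v)$ is piecewise linearly fibred by arcs running from the first part to the second (Definition 8).

**Theorem 3.** For an acyclic polytopal digraph $G(P)$ the following are equivalent.

(i) $G(P)$ has an LP truncation.

(ii) $G(P)$ has an LP refinement.

(iii) $G(P)$ is a USO, and every vertex other than the source and the sink is a product vertex.

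If $P$ is simplicial, let $\mathrm{lk}^-(v)$ and $\mathrm{lk}^+(v)$ be the subcomplexes of the link of $v$ induced by its in-neighbours and its out-neighbours.

**Theorem 4.** Let $G(P)$ be acyclic.

(a) If $d\le4$ or $P$ is simple, then $G(P)$ has an LP truncation if and only if it has the shelling property.

(b) If $P$ is simplicial and $d\ne6$, then $G(P)$ has an LP truncation if and only if it has one source and one sink, and $\mathrm{lk}^-(v)$ and $\mathrm{lk}^+(v)$ are contractible for every other vertex $v$.

(c) For simplicial $6$-polytopes, the condition in (b) is not sufficient for an LP truncation to exist, and the shelling property is not necessary.

Thus in dimension four the $X$-type graphs are exactly the acyclic Holt-Klee orientations that no truncation can repair.

Finally we estimate the cost of the repair. Let $N$ be the number of complete flags of faces of $P$. For a simple polytope with $n$ vertices, $N=d!\,n$.

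**Theorem 5.** For each $d\ge4$ there are constants $c,c'>0$ such that the following hold.

(a) Every $G(P)$ with the shelling property has an LP refinement with at most $2^{c'N}$ facets.

(b) There are acyclic USOs with the Holt-Klee and shelling properties, and with $N$ arbitrarily large, all of whose LP refinements have at least $2^{cN}$ facets. If the Holt-Klee property is not required, the polytopes can be taken simple.

The closest earlier results concern spheres without a prescribed ordering. Adiprasito and Izmestiev [1] proved that every PL sphere becomes polytopal after iterated derived subdivision, and we use their argument in Lemma 15. King [12] used the braids of Hass, Snoeyink and Thurston [10] to construct triangulated $3$-spheres that are exponentially far from being polytopal. He also showed that shellable ones need only quadratically many edge expansions. We too use a braid, but our spheres are polytopal from the start, and the obstruction lies in the orientation.

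## 2 Preliminaries

An ordering $F_1,\dots,F_n$ of the facets of a polytope is a *shelling* if the facets are points, or if for each $k>1$ the set $F_k\cap\bigcup_{i<k}F_i$ is the union of a non-empty initial segment of a shelling of $F_k$. The reverse of a shelling is a shelling [19, Lemma 8.10]. The union of a proper non-empty initial segment is a piecewise linear (PL) ball [4, Section 4.7].

We write $\Sigma(P)$ for the normal fan of $P$. The cone $C(v)$ of functionals maximized at $v$ is the cone over $F(v)$. The $(d-1)$-dimensional cones of a fan are its *walls*. Those of $\Sigma(P)$ correspond to the edges of $P$.

A complete pointed fan is *regular* if some function is linear on its cones and strictly convex across each wall. Such a function is the support function of a polytope with that normal fan, and its gradients are the vertices. Cutting off a face as in Definition 1 is a stellar subdivision of the normal fan, and every stellar subdivision arises in this way.

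A map is *conical* if it is continuous and is linear on each cone of a finite fan supported on its domain. A PL map defined on a subpolyhedron of $F(v)$ extends homogeneously to a conical map.

We use two standard facts of PL topology [15].

**(T1)** The closure of the complement of a PL $k$-ball in a PL $k$-sphere is a PL ball. A PL homeomorphism between the boundaries of two PL balls extends to the balls by coning.

**(T2)** Let $L$ be an induced subcomplex of a triangulated PL sphere. The closed stars of its vertices in the barycentric subdivision form a regular neighbourhood of $L$. This is a PL manifold that deformation retracts onto $L$, and it is a ball if $L$ is collapsible.

**Notation:** Let $C^-(v)$ and $C^+(v)$ be the unions of the walls corresponding to the edges entering and leaving $v$, and put $D^\pm(v)=C^\pm(v)\cap F(v)$. A vertex is *inner* if it is neither a source nor a sink. Given a topological sort $v_1,\dots,v_n$, we write $C_k=C(v_k)$, $C_k^\pm=C^\pm(v_k)$ and
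$$B_k=C_1\cup\dots\cup C_k .$$
Points of $\mathbb R^{d-1}\times\mathbb R$ are written $(w,t)$. We put $\mathrm{pr}(w,t)=w$ and call $e=(0,1)$ the *vertical* direction.

If $P$ is simplicial, then $\partial F(v)$ and the link of $v$ have the same barycentric subdivision. By (T2), $D^\pm(v)$ is then a regular neighbourhood of $\mathrm{lk}^\pm(v)$.

The first lemma below is from [2, Section 4], and the second is essentially from [3].

**Lemma 6.** For any topological sort of an acyclic USO,
$$C_k\cap B_{k-1}=C_k^-\quad(k>1),\qquad C_k\cap\bigcup_{j>k}C_j=C_k^+\quad(k<n).$$

*Proof.* Let $a\in C_k\cap C_i$ with $i<k$. The face maximizing $a$ contains $v_i$ and $v_k$, and its only source is its earliest vertex. So some edge of this face enters $v_k$, and $a\in C_k^-$. The opposite inclusion is clear, and the second identity is symmetric. $\square$

**Lemma 7.** If $G(P)$ has the shelling property, then it is an acyclic USO, and $D^-(v)$ and $D^+(v)$ are PL balls for every inner vertex $v$.

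*Proof.* Take a topological sort that gives a shelling. For $k>1$, the set $F(v_k)\cap\bigcup_{i<k}F(v_i)$ is a non-empty union of facets of $F(v_k)$, so it equals $D^-(v_k)$. Hence every face of $P$ containing $v_k$ and an earlier vertex contains an edge entering $v_k$. Sources are therefore unique, and reversing the shelling shows that sinks are unique. For inner $v$, the set $D^-(v)$ is a proper initial segment of a shelling, so it is a ball. By (T1), so is $D^+(v)$. $\square$

## 3 Examples of product vertices

**Definition 8.** An inner vertex $v$ is a *product vertex* if there are a conical function $r:C^-(v)\to[0,\infty)$ with zero set $C^-(v)\cap C^+(v)$, and a conical homeomorphism
$$(p,\rho):C(v)\longrightarrow\{(y,t): y\in C^-(v),\ 0\le t\le r(y)\}$$
that sends each $y\in C^-(v)$ to $(y,0)$ and maps $C^+(v)$ onto the graph of $r$.

Every simple inner vertex is an example. Let $a_1,\dots,a_d$ generate $C(v)$, and write $x=\sum x_ia_i$. Let $I$ be the set of indices $i$ for which the facet $x_i=0$ lies in $C^-(v)$, and let $J$ be its complement. We may take
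$$u=\sum_{i\in I}a_i-\sum_{j\in J}a_j,\quad \rho(x)=\min_{i\in I}x_i,\quad p(x)=x-\rho(x)u,\quad r(y)=\min_{j\in J}y_j. \tag{1}$$
The inverse map is $(y,t)\mapsto y+tu$. The next lemma supplies further examples.

**Lemma 9.** Let $v$ be inner and put $D=D^-(v)$. Suppose that $D$ is a PL manifold and that the pair $(F(v),D)$ is PL homeomorphic to $(D\times[0,1],D\times\{0\})$. Then $v$ is a product vertex. In particular, this holds if $D$ is a PL ball.

*Proof.* After composing with a homeomorphism of the factor $D$, we may assume that each $y\in D$ is sent to $(y,0)$. Choose a PL collar $\partial D\times[0,1]$ in $D$. Let $r$ be the collar coordinate on the collar and $1$ elsewhere.

The triangle $\{0\le t\le s\le1\}$ is PL homeomorphic to the unit square by a map fixing the sides $t=0$ and $s=1$. Applying this map over the collar identifies $D\times[0,1]$ with $\{(y,t):0\le t\le r(y)\}$ and fixes $D\times\{0\}$. The boundary of the latter manifold consists of $D\times\{0\}$ and the graph of $r$, so $D^+(v)$ is mapped onto that graph. Now extend homogeneously.

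If $D$ is a ball, then by (T1) the map $y\mapsto(y,0)$ extends over $D^+(v)$, and then over $F(v)$, to a homeomorphism onto $D\times[0,1]$. $\square$

**Lemma 10.** If $v$ is a product vertex, then $D^-(v)$ and $D^+(v)$ are contractible. Moreover, they are PL homeomorphic by a map fixing their intersection pointwise.

*Proof.* Varying $t$ deformation retracts $C(v)\setminus\{0\}$ onto either of the sets $C^\pm(v)\setminus\{0\}$. This gives the first claim. The restriction $p:C^+(v)\to C^-(v)$ is a conical homeomorphism fixing $C^+(v)\cap C^-(v)$. Triangulate so that it is an isomorphism of simplicial fans, and take the induced simplicial isomorphism $D^+(v)\to D^-(v)$. $\square$

## 4 Equivalence of a local and a global condition

In this section $G(P)$ is acyclic and a topological sort is fixed.

**Definition 11.** A *straightening* is a conical homeomorphism $f:\mathbb R^d\to\mathbb R^{d-1}\times\mathbb R$ such that
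$$f(B_k)=\{(w,t):t\le g_k(w)\}\qquad(1\le k<n)$$
for some conical functions $g_1\le\dots\le g_{n-1}$ on $\mathbb R^{d-1}$.

By invariance of domain, $f$ maps $\partial B_k$ onto the graph of $g_k$. So $\mathrm{pr}\circ f$ restricts to a homeomorphism $\partial B_k\to\mathbb R^{d-1}$.

**Proposition 12.** An acyclic USO has a straightening if and only if all its inner vertices are product vertices.

*Proof.* Let $f$ be a straightening and $1<k<n$. Let $U$ be the closure of $\{w:g_{k-1}(w)<g_k(w)\}$. Since $C_k$ is the closure of $B_k\setminus B_{k-1}$,
$$f(C_k)=\{(w,t):w\in U,\ g_{k-1}(w)\le t\le g_k(w)\}.$$
By Lemma 6, $f(C_k^-)$ and $f(C_k^+)$ are the graphs of $g_{k-1}$ and $g_k$ over $U$. For $f(x)=(w,t)$, put
$$p(x)=f^{-1}(w,g_{k-1}(w)),\qquad \rho(x)=t-g_{k-1}(w).$$
Together with $r=(g_k-g_{k-1})\circ\mathrm{pr}\circ f$, these satisfy Definition 8.

Conversely, suppose that all inner vertices are product vertices. We define $f$ one cone at a time. Choose linear coordinates in which $-e$ is interior to $C_1$. Then $C_1$ has the form $\{t\le g_1(w)\}$, and we let $f$ be the identity on it.

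Suppose that $1<k<n$ and that $f$ is a conical homeomorphism of $B_{k-1}$ onto $\{t\le g_{k-1}(w)\}$. Let $\varphi:\partial B_{k-1}\to\mathbb R^{d-1}$ be the homeomorphism $\mathrm{pr}\circ f$. Take $p,\rho,r$ for $v_k$ and define
$$f(x)=f(p(x))+\rho(x)e\qquad(x\in C_k). \tag{2}$$
This agrees with the earlier definition on $C_k\cap B_{k-1}=C_k^-$.

The set $\partial B_{k-1}$ is the union of the closed sets $C_k^-$ and $B_{k-1}\cap\bigcup_{j>k}C_j$. By Lemma 6 their intersection lies in $C_k^-\cap C_k^+$, where $r$ vanishes. So $r$ extends by zero to a conical function on $\partial B_{k-1}$. Put
$$g_k=g_{k-1}+r\circ\varphi^{-1}.$$
Formula (2) maps $C_k\setminus C_k^-$ bijectively onto $\{g_{k-1}(w)<t\le g_k(w)\}$. Thus $f$ is a conical bijection, and hence a homeomorphism, from $B_k$ onto $\{t\le g_k(w)\}$.

For $k=n$, choose $u$ interior to $C_n$. The map $(y,t)\mapsto y+tu$ is a conical homeomorphism $\partial C_n\times[0,\infty)\to C_n$. Let $(p,\rho)$ be its inverse. Since $\partial C_n=\partial B_{n-1}$, formula (2) completes the construction. $\square$

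**Proposition 13.** Let $G(Q)$ be an LP refinement of $G(P)$, realized on a polytope $R$ with the last coordinate as the linear function. Then $G(P)$ is a USO. It has a straightening that maps each cone of $\Sigma(Q)$ onto the corresponding cone of $\Sigma(R)$.

*Proof.* Let $H$ be a non-empty face of $P$. Inside its normal cone choose a cone $\sigma$ of $\Sigma(Q)$ of the same dimension, and let $H'$ be the corresponding face of $Q$. The maximal cones containing $\sigma$ cover a neighbourhood of a relative interior point of $\sigma$. Hence $\pi$ maps the vertices of $H'$ onto those of $H$.

If $v$ is a sink of $H$, no edge of $H'$ leaves $\pi^{-1}(v)$, so this fibre contains the unique sink of $H'$. Thus $H$ has at most one sink, and it has one by acyclicity. The same holds for sources.

The combinatorial equivalence of $Q$ and $R$ gives a conical homeomorphism $f$, linear on barycentric subdivisions, that maps cones onto corresponding cones. Put $X=f(B_k)$, where $1\le k<n$.

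All vectors $e'$ in some open cone $K$ around $e$ induce the same orientation on $R$. A generic line with direction $e'$ crosses walls from the cone of the tail of an edge to the cone of its head. No edge enters $\pi^{-1}\{v_1,\dots,v_k\}$ from outside, so such a line never enters $X$ from outside. Taking limits gives $X-K\subseteq X$.

As $X$ is closed, non-empty and different from $\mathbb R^d$, it is the region below the graph of a Lipschitz function. This graph is a union of walls, so the function is conical. $\square$

## 5 Construction of LP truncations

Let $f$ be a straightening. We obtain an LP digraph from it by two operations. The first lifts a suitable fan to a polytope with prescribed heights. The second produces such a fan by truncations.

Let $\Sigma_1$ be any subdivision of $\Sigma(P)$ on whose cones $f$ is linear, and put $\Phi_1=f(\Sigma_1)$. Consider all hyperplanes spanned by a wall of $\Phi_1$, or by $e$ and a $(d-2)$-dimensional cone of $\Phi_1$. Write them as $\lambda_i=0$, and let $Z$ be the fan of this arrangement. Then $Z$ subdivides $\Phi_1$, and the function $h_Z=\sum|\lambda_i|$ shows that $Z$ is regular.

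### 5.1 Lifting operation

**Lemma 14.** Let $\Phi$ be a regular fan subdividing $Z$. Let $z_1<\dots<z_n$ and $\varepsilon>0$. Then $\Phi$ is the normal fan of a polytope $R$ in which every vertex whose cone lies in $f(C_k)$ has last coordinate within $\varepsilon$ of $z_k$.

*Proof.* Define
$$h_0(w,t)=z_1t+\sum_{k=1}^{n-1}(z_{k+1}-z_k)\max\{t,g_k(w)\}.$$
In the interior of $f(C_k)$ we have $\partial h_0/\partial t=z_k$.

The vertical hyperplanes of the arrangement cut $\mathbb R^d$ into prisms. The graph of $g_k$ is a union of walls of $\Phi_1$, and it bends only along $(d-2)$-dimensional cones. So $g_k(w)$ is linear on every prism. Consequently $h_0$ is convex on every prism and linear on every cone of $Z$.

Let $h_1$ be the sum of $|\lambda_i|$ over the vertical hyperplanes. It does not depend on $t$, is linear on each prism, and is strictly convex across every vertical wall. For large $\Lambda$, the function $h_0+\Lambda h_1$ is therefore convex across all walls of $Z$.

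Let $h_\Phi$ witness the regularity of $\Phi$. For every $\delta>0$, the function $h_0+\Lambda h_1+\delta h_\Phi$ is the support function of a polytope with normal fan $\Phi$. The last coordinate of its gradient on $f(C_k)$ is $z_k+O(\delta)$. $\square$

### 5.2 Truncation operation

**Lemma 15.** There is a simple polytope $Q$, obtained from $P$ by successively cutting off faces, such that $f$ is linear on the cones of $\Sigma(Q)$ and $f(\Sigma(Q))$ is a regular fan subdividing $Z$, for a suitable choice of $\Sigma_1$.

*Proof.* We follow [1]. Suppose we are given a simplicial fan and a linear hyperplane. Take in turn each $2$-dimensional cone whose rays are strictly separated by the hyperplane, and stellarly subdivide it along its intersection with the hyperplane. No new such cone is created, so eventually no cone crosses the hyperplane.

Barycentric subdivision is a sequence of stellar subdivisions. Applying it, and then the procedure above for finitely many hyperplanes, we obtain from $\Sigma(P)$ a simplicial fan $\Sigma_1$ on whose cones $f$ is linear. In the same way we obtain from $\Phi_1$, by stellar subdivisions, a simplicial fan $\Phi$ subdividing $Z$.

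Start with the zero function on $\Phi_1$. At each of these last subdivisions, lower the function on the new ray by a sufficiently small amount. The result $h$ is linear on the cones of $\Phi$, and strictly convex across every wall not contained in a wall of $\Phi_1$. The convex function $h_Z$ is strictly convex across all remaining walls. So $h_Z+\delta h$, for small $\delta>0$, shows that $\Phi$ is regular.

Since $f$ is linear on the cones of $\Sigma_1$, the fan $f^{-1}(\Phi)$ arises from $\Sigma_1$ by stellar subdivisions. It is thus the normal fan of a polytope $Q$ as required. $\square$

### 5.3 Proofs of Theorems 2 and 3

In Theorem 3, (i) trivially implies (ii), and (ii) implies (iii) by Propositions 13 and 12.

Assume (iii). Take $f$ from Proposition 12, $Q$ from Lemma 15 and $R$ from Lemma 14, with $2\varepsilon$ smaller than every gap $z_{k+1}-z_k$. The normal fans of $Q$ and $R$ are isomorphic, so these polytopes are combinatorially equivalent. A small generic perturbation of the last coordinate orients all edges of $R$ and orders the fibres of $\pi$ according to the topological sort. This is an LP truncation, and Theorem 3 follows.

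By Lemmas 7 and 9 the shelling property implies (iii). The topological sort was arbitrary, so we also obtain Theorem 2 with (a).

For (b), let $d\ge4$. Every directed path extends to a directed path $\gamma$ from $v_1$ to $v_n$, so we consider only these. We adjust the construction in Proposition 12. After step $k$ we keep, for each $\gamma$, a point $x_\gamma\in\partial B_k$. It lies in the relative interior of the wall of the edge by which $\gamma$ leaves $\{v_1,\dots,v_k\}$. These points lie on distinct rays, and $w_\gamma=\mathrm{pr}f(x_\gamma)$ does not depend on $k$. For $k=1$ we choose any such points.

At an inner vertex $v_k$, the points of paths avoiding $v_k$ lie outside $C_k$ and are kept. If $\gamma$ passes through $v_k$, then $r(x_\gamma)>0$. So there is a unique $x'_\gamma\in C_k^+\setminus C_k^-$ with $p(x'_\gamma)=x_\gamma$.

The ball $D^+(v_k)$ has dimension $d-2\ge2$. Hence any finite list of distinct interior points can be carried to any other of the same length by a PL homeomorphism fixing the boundary. Extend such a homeomorphism by the identity on $D^-(v_k)$, by coning to $F(v_k)$, and homogeneously to a map $\theta$ of $C_k$. We choose it so that each $\theta^{-1}(x'_\gamma)$ lies in the relative interior of the wall by which $\gamma$ leaves $v_k$. Use $(p,\rho)\circ\theta$ in (2), and take $\theta^{-1}(x'_\gamma)$ as the new $x_\gamma$.

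At the end, for all $w$ near $w_\gamma$, the vertical line over $w$ meets the interior of $f(C_k)$ exactly when $v_k\in\gamma$. For a generic such $w$, the vertices of $R$ maximizing the functional $(w,t)$ form a path as $t$ increases. The last coordinate increases strictly along it, and its image is $\gamma$. These finitely many paths remain directed after a sufficiently small perturbation of the linear function. $\square$

## 6 LP truncations of 4-polytopes and simplicial polytopes

**Lemma 16.** Let $d\le4$ and let $G(P)$ be an acyclic USO. If $D^-(v)$ and $D^+(v)$ are contractible for all inner vertices $v$, then $G(P)$ has the shelling property.

*Proof.* By Lemma 6, it suffices to show that each $D^-(v)$ begins a shelling of $F(v)$. For $d=3$ it is an arc, and this is clear.

Let $d=4$. By Alexander duality, the complements of $D^+(v)$ and $D^-(v)$ in the $2$-sphere $\partial F(v)$ are connected. So the polygons of $D^-(v)$ induce a connected subgraph of the dual graph, as do those of $D^+(v)$. The edges between these subgraphs form a minimal cut. By planar duality $D^-(v)\cap D^+(v)$ is a simple cycle, and both sets are disks.

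Polygonal disks are shellable. List the polygons of $D^-(v)$ in a shelling order, followed by those of $D^+(v)$ in a reversed shelling order. Every proper initial segment is a disk. So each polygon except the first and last meets its predecessors in an arc, and the list is a shelling of $F(v)$. $\square$

*Proof of Theorem 4(a) and (b).* In (a), sufficiency is Theorem 2. If an LP truncation exists, then condition (iii) of Theorem 3 holds. For $d\le4$ we apply Lemmas 10 and 16. For simple $P$ we apply Lemma 6, since every ordering of the facets of a simplex is a shelling.

In (b), necessity follows from Theorem 3, Lemma 10 and (T2). Conversely, assume the stated condition. All proper faces are simplices with acyclic orientations, so $G(P)$ is a USO. For inner $v$, the sets $D^\pm(v)$ are compact contractible PL manifolds.

If $d\le4$, apply Lemma 16 and Theorem 2.

If $d=5$, the boundary of $D^-(v)$ is a $2$-sphere in the $3$-sphere $\partial F(v)$. So $D^-(v)$ is a ball by Alexander's theorem.

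If $d\ge7$, remove from $D^+(v)$ an open collar of its boundary. Then $F(v)$ is a simply connected $h$-cobordism of dimension at least six from $D^-(v)$ to what remains, and it is a product along the boundary. The relative PL $h$-cobordism theorem [15, Chapter 6] says that such a cobordism is a product.

In the last two cases, Lemma 9 and Theorem 3 finish the proof. $\square$

Part (c) is proved in the appendix.

## 7 The size of LP refinements

### 7.1 Proof of Theorem 5(a)

A shelling of $P^*$ induces a shelling of the barycentric subdivision of its boundary in which the simplices of $F(v_1)$ come first, then those of $F(v_2)$, and so on. Within each $F(v)$ one proceeds recursively, using a shelling that begins with $D^-(v)$. This is the lexicographic shelling of Björner and Wachs [5]. Hence $G(P)$ has a truncation with the shelling property on a simple polytope with $N$ vertices. We may therefore assume that $P$ is simple with $n$ vertices, and prove the bound $2^{O(n)}$.

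Construct $f$ using (1) at all vertices after $v_1$, with $J$ empty at $v_n$. For a directed path $\gamma$ from $v_1$ to $v_k$, define $E_\gamma\subseteq C_k$ as follows. For the trivial path it is $C_1$. Otherwise let $\gamma'$ be $\gamma$ without its last edge, let $x_i=0$ be the wall of that edge, and put
$$E_\gamma=\{x\in C_k:\ x_i\le x_{i'}\text{ for all }i'\in I,\ \ x-x_iu\in E_{\gamma'}\}.$$
By induction and (2), these cones cover $\mathbb R^d$, and $f$ is linear on each of them. Each is defined by at most $2dn$ linear inequalities, and there are at most $2^n$ paths.

Let $\Sigma_1$ be the fan of the arrangement of all the corresponding hyperplanes, which include the spans of the walls of $\Sigma(P)$. It is regular, witnessed by some function $h$, and $f$ is linear on its cones. In fixed dimension an arrangement has polynomially many cones in the number of hyperplanes. So both $\Sigma_1$ and the resulting fan $Z$ have $2^{O(n)}$ cones.

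For small $\delta>0$, the function $h+\delta\,h_Z\circ f$ is strictly convex across all walls of $f^{-1}(Z)$. The first term accounts for walls contained in walls of $\Sigma_1$, and the second for the others. Thus $f^{-1}(Z)$ is the normal fan of a polytope $Q$ that refines $P$ and has $2^{O(n)}$ facets. Lemma 14 with $\Phi=Z$ gives an LP refinement, as in Section 5.3. $\square$

### 7.2 Construction of an infinite family

We recall some facts about the sphere with four punctures $x_1,\dots,x_4$ [9, Chapters 2–4]. Homotopy classes of simple closed curves with two punctures on each side correspond to primitive vectors $\pm a\in\mathbb Z^2$. The minimum number of intersections of two classes is $2|\det(a,b)|$.

Push $x_4$ once around $x_1$, and then once around $x_2$ in the opposite sense. The resulting mapping class $\psi$ is a product of two opposite Dehn twists about curves meeting twice. Up to conjugation and inversion it acts by
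$$\Psi=\begin{pmatrix}1&2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\2&1\end{pmatrix}=\begin{pmatrix}5&2\\2&1\end{pmatrix}.$$
This matrix satisfies $\Psi^2=6\Psi-\mathrm{Id}$ and has no rational eigenvector. Hence
$$|\det(a,\Psi^{\pm m}a)|\ge5^{m-1}\qquad(0\ne a\in\mathbb Z^2,\ m\ge1). \tag{3}$$

Fix a triangulation $T$ of the $2$-sphere that is fine enough to contain the following:

- the points $x_1,\dots,x_4$, as pairwise non-adjacent vertices;
- a closed walk $\omega$ from $x_4$ that represents the above motion and avoids $x_1,x_2,x_3$ and their neighbours;
- a cycle $\alpha_0$ of the dual graph that has two of the $x_i$ on each side and uses no triangle containing an $x_i$.

By Steinitz's theorem, $T$ bounds a $3$-polytope. Let $u_1,\dots,u_\nu$ be its vertices. For $m\ge1$ put $\ell=2m|\omega|+2$, where $|\omega|$ is the length of $\omega$.

Start with the bipyramid over $T$, with apices $s=u_0$ and $s'$. For $j=\nu+1,\dots,\ell\nu$ in turn, stellarly subdivide the edge $s'u_{j-\nu}$ by a new vertex $u_j$. This gives a simplicial $4$-polytope $P_m$ with $\Theta(m)$ flags. The layering is the "tent pitching" used in mesh generation [16].

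We call $u_j$ a *copy* of the vertex of $T$ whose index is congruent to $j$ modulo $\nu$. At each stage the link of $s'$ is $T$, on the latest copies. This gives two facts.

**(P1)** For $1\le i<j$, the vertices $u_i,u_j$ are adjacent exactly when $j-i=\nu$, or when $j-i<\nu$ and they are copies of adjacent vertices.

**(P2)** The part of the link of $u_j$ induced by $u_0,\dots,u_{j-1}$ is a cone. Its apex is its vertex of least index, namely $u_{j-\nu}$ if $j>\nu$ and $s$ otherwise.

We now choose four paths, called *strands*. Three of them consist of all copies of $x_1$, of $x_2$ and of $x_3$. The fourth starts at the first copy of $x_4$. It alternates between *vertical steps* $u_j\to u_{j+\nu}$ and steps to the next copy of the next vertex of $\omega$, beginning with a vertical step. After running through $\omega$ exactly $m$ times, it continues by vertical steps to the last copy of $x_4$. By the choice of $\ell$, there is at least one such final step.

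Any two consecutive steps raise the index by more than $\nu$. Let $S$ be the set of strand vertices. By (P1), the subcomplex $\Theta$ induced by $S\cup\{s,s'\}$ is just the union of four internally disjoint paths from $s$ to $s'$.

Order the vertices as follows: first $s$, then $S$ by increasing index, then the other $u_j$ by increasing index, and last $s'$. Let $G(P_m)$ be the orientation given by this order.

**Lemma 17.** $G(P_m)$ is an acyclic USO with the Holt-Klee and shelling properties.

*Proof.* A proper non-empty initial segment of the order has the form $X=\{u_0,\dots,u_i\}\cup S'$, where $S'$ is an initial part of $S$. Build the subcomplex induced by $X$ by adding its vertices in order of index.

If the apex in (P2) belongs to $X$, then $u_j$ is attached along a cone. Otherwise $j-\nu>i$. In that case $u_j$ and all its earlier neighbours in $X$ lie in $S$, so $u_j$ is attached only to its predecessor on its strand. Thus $X$ induces a contractible complex.

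By the Mayer-Vietoris sequence, $\mathrm{lk}^-(v)$ has the homology of a point for every $v\ne s,s'$. In particular these vertices are inner. As $P_m$ is simplicial, $G(P_m)$ is a USO. By (T2), $D^-(v)$ is a compact surface with the homology of a point. It is therefore a disk, and so is $D^+(v)$. Lemma 16 gives the shelling property.

The Holt-Klee property is automatic on simplices, and $\Theta$ supplies the four paths for $P_m$ itself. $\square$

Identify $\partial P_m^*$ with $\partial P_m$ through their common barycentric subdivision, so that $F(v)$ is the closed star of $v$. Both $\partial F(s)$ and $\partial F(s')$ are copies of the dual complex of $T$. Let $\alpha\subset\partial F(s)$ and $\beta\subset\partial F(s')$ be the copies of $\alpha_0$. The graph $\Theta$ meets $\partial F(s')$ in four points $y_1,\dots,y_4$, which correspond to the $x_i$. Put
$$W=\bigcup_{v\notin S\cup\{s,s'\}}F(v).$$
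Then $\alpha\subset W$ and $W\cap\Theta=\emptyset$.

**Lemma 18.** The curve $\alpha$ is freely homotopic in $W$ to a curve $\alpha'\subset W\cap\partial F(s')$ that represents $\psi^m(\alpha_0)$ in $\partial F(s')\setminus\{y_1,\dots,y_4\}$.

*Proof.* For $j\ge1$, send $u_j$ to $(x,j)\in T\times\mathbb R$, where $u_j$ is a copy of $x$, and extend linearly over simplices. At each stage of the construction the link of $s'$ is mapped to the graph of a function on $T$. The tetrahedra without $s'$ created by the next subdivision fill the space between two successive graphs. So the complex induced by $u_1,\dots,u_{\ell\nu}$ is embedded as the region between two graphs.

Adding the cones from $s$ and $s'$, with vertical cone lines, identifies $\partial P_m\setminus\{s,s'\}$ with $T\times\mathbb R$. Three paths of $\Theta$ become vertical lines. The fourth increases strictly in height and projects to $\omega$ traversed $m$ times.

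Now slide $\alpha$ upwards, carrying it along by an isotopy of $T$ that follows the four paths. This is a homotopy in $\partial P_m\setminus\Theta$ to a curve on $\partial F(s')$ representing $\psi^m(\alpha_0)$. Push this curve out of the four disjoint polygons containing the $y_i$ to obtain $\alpha'\subset W$.

Since $\Theta$ is an induced subcomplex, both $W$ and $\partial P_m\setminus\Theta$ deformation retract onto the subcomplex induced by the other vertices. So the inclusion of $W$ in $\partial P_m\setminus\Theta$ is a homotopy equivalence, and the homotopy can be taken in $W$. $\square$

### 7.3 Proof of Theorem 5(b)

Let $G(Q)$ be an LP refinement of $G(P_m)$ with $M$ facets. Take the straightening $f$ of Proposition 13 for our vertex order, and put
$$\varphi(x)=\frac{\mathrm{pr}f(x)}{\|\mathrm{pr}f(x)\|}\in S^2 .$$
This is defined on $\partial P_m^*$ except at one interior point of $F(s)$ and one of $F(s')$. It restricts to homeomorphisms of $\partial F(s)$ and of $\partial F(s')$ onto $S^2$.

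Let $k=|S|+1$. Then $f(W)$ lies in the region $g_k(w)\le t\le g_{n-1}(w)$. Each $y_i$ belongs to both $B_k$ and $C_n$, so $g_k=g_{n-1}$ on the ray through $\varphi(y_i)$. Hence the only points of the region over that ray are the multiples of $f(y_i)$. Since $y_i\notin W$,
$$\varphi(W)\subseteq S^2\setminus\{\varphi(y_1),\dots,\varphi(y_4)\}.$$
By Lemma 18, $\varphi(\alpha)$ is homotopic to $\varphi(\alpha')$ in this punctured sphere. By (3), the classes of the simple curves $\varphi(\alpha)$ and $\varphi(\beta)$ have intersection number at least $2\cdot5^{m-1}$.

On the other hand, $\alpha$ is a cycle of edges of $P_m^*$. The cone over it is therefore a cycle of $2$-dimensional cones of $\Sigma(Q)$. There are at most $M$ of these, because $\Sigma(Q)$ has $M$ rays, and $f$ maps them onto cones of $\Sigma(R)$. So $\varphi(\alpha)$ is a spherical polygon with at most $M$ sides, each shorter than a semicircle. The same is true of $\varphi(\beta)$. After a small perturbation, any two sides meet at most once. Hence
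$$M^2\ge2\cdot5^{m-1}.$$
Since $N=\Theta(m)$, this proves the first assertion for $d=4$.

For $d>4$, apply $d-4$ times the pyramid operation of [2], in which the apex becomes the new sink. Each application multiplies $N$ by a constant. It preserves acyclicity, the USO property and the Holt-Klee property [2, Section 5.2]. It also preserves the shelling property: by induction on the dimension, the pyramids over the facets in a shelling, followed by the base, form a shelling. In an LP refinement of the pyramid, the facet with the same outer normal as the base carries an LP refinement of the base. So the lower bound persists.

Finally, take the simple truncation from the first paragraph of Section 7.1. It carries an acyclic USO and has $d!\,N$ flags. Each of its LP refinements is an LP refinement of the original digraph. This proves the second assertion. $\square$

## 8 Concluding remarks

We have characterized the acyclic polytopal digraphs that become LP digraphs after truncation. In dimension four, and for simple polytopes, they are exactly those with the shelling property. This does not decide when no truncation is needed. Theorem 5 shows that digraphs with all four necessary properties can still be exponentially far from that case.

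Two questions remain. The lower bound in Theorem 5 holds for all refinements, and hence for truncations, but our upper bound uses general refinements. Do $2^{O(N)}$ truncations of faces always suffice? Also, the shelling property is necessary for an acyclic digraph to have an LP truncation when $d\le4$, and it is not necessary when $d=6$. We have not settled the case $d=5$.

## Appendix

We prove Theorem 4(c).

**Proposition 19.** Let $A$ be a compact $4$-dimensional PL submanifold of $S^4$ such that $A\times[0,1]$ is a PL ball. Then some simplicial $6$-polytope has an acyclic USO with an inner vertex $v$ such that $(\partial F(v),D^-(v))$ is PL homeomorphic to $(S^4,A)$, and $D^\pm(u)$ are balls for all other inner vertices $u$.

*Proof.* Write $\mathrm{sd}$ for barycentric subdivision. Collapses persist under $\mathrm{sd}$, and every triangulated PL ball becomes collapsible after finitely many applications of $\mathrm{sd}$ [20]. If a complex is collapsible, its barycentric subdivision is nonevasive [17]. A nonevasive complex has a *building order*: an order of the vertices in which each vertex after the first has a collapsible link among its predecessors.

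Triangulate $(S^4,A)$. Let $K$ be the suspension of the sphere, let $v$ be one of its poles, and let $L$ be the cone from $v$ over $A$. Put $K_j=\mathrm{sd}^jK$ and $L_j=\mathrm{sd}^jL$. For $j\ge2$, let $X_j$ be the subcomplex of $K_j$ induced by the vertices of $L_j$ other than $v$. Let $Y_j$ be the subcomplex induced by the vertices outside $L_j$. Then $X_2\cong A\times[0,1]$ is a ball. Since $L$ is collapsible, $Y_2$ is a ball by (T2) and (T1).

The vertices of $X_{j+1}$ are the faces $\sigma$ of $L_j$ that have a vertex in $X_j$. Delete those not contained in $X_j$, in order of increasing dimension. When $\sigma$ is deleted, its link is a cone with apex $\sigma\cap X_j$. What remains is $\mathrm{sd}\,X_j$.

It follows that $X_j$ collapses to $\mathrm{sd}^{j-2}X_2$, so $X_j$ is collapsible for large $j$. Then $\mathrm{sd}\,X_j$ has a building order, and hence so does $X_{j+1}$. The same argument applies to $Y_{j+1}$. For large $j$, the sphere $K_{j+1}$ is polytopal [1].

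List the vertices of $X_{j+1}$ in a building order, then $v$, then those of $Y_{j+1}$ in a reversed building order. Apart from $v$ and the first and last vertices, every vertex $u$ has $\mathrm{lk}^-(u)$ or $\mathrm{lk}^+(u)$ collapsible. So it is inner, and $D^\pm(u)$ are balls. The complex $\mathrm{lk}^-(v)$ is a subdivision of $A$ in $S^4$, and $D^-(v)$ is $A$ with an exterior collar added. The source and sink are unique, so the orientation is a USO. $\square$

*Proof of Theorem 4(c).* Donaldson [8] found simply connected closed smooth $4$-manifolds that are $h$-cobordant but not diffeomorphic, and hence not PL homeomorphic. We use the cork theorem in the form given by Kirby [13, Theorem and Addenda]. It says that such an $h$-cobordism is a product outside a sub-cobordism between compact contractible manifolds $A_0$ and $A_1$. Moreover, both this sub-cobordism and $A_0\times[0,1]$ can be taken to be $5$-balls.

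The boundary of the sub-cobordism gives a decomposition $S^4=A\cup A'$ into contractible manifolds, with $A=A_0$. No PL homeomorphism $A'\to A$ fixes their common boundary pointwise, since one would make the two closed manifolds PL homeomorphic. In particular, by (T1), $A$ is not a ball.

Apply Proposition 19 to this embedding of $A$. For every inner vertex $u$, both $\mathrm{lk}^\pm(u)$ are contractible. By Lemma 10, however, $v$ is not a product vertex. So there is no LP truncation.

Now apply Proposition 19 to $A\times\{0\}\subset\partial(A\times[0,1])\cong S^4$. By coning, $(F(v),D^-(v))$ is PL homeomorphic to $(A\times[0,1],A\times\{0\})$. Lemma 9 and Theorem 3 give an LP truncation. Since $D^-(v)$ is not a ball, the shelling property fails by Lemma 7. $\square$
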